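# Exact Data Can Steer a Neural ODE Anywhere: The Limits of Lyapunov Guarantees for Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyapunov analyses of online neural identification treat the curvature of the network as a disturbance, and pay for it with leakage or with strong excitation. We show that the underlying instability is real. For almost every tanh plant with one measured exogenous signal, a bounded, persistently exciting, noise-free record carries the estimate from arbitrarily near the true parameter to any network that crosses the plant. The result covers deep and overparameterized models trained by sliding windows, full replay, or the extended Kalman filter. It covers concurrent learning when the network multiplies an input. Without the exogenous signal, the true parameter is still unstable. No law of any kind can be both stable and able to track slow drift, although the gradient law does both for linear models. Conversely, once drift tracking is given up, every analytic Neural ODE can be learned stably, without excitation, from a history stack of fixed size.

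## 1 Introduction

Online identification of a model that is linear in its parameters comes with an unconditional guarantee: on exact data, the gradient law never moves away from the true parameter, whatever the input. Excitation is needed only for convergence. Neural adaptive control has long sought the same guarantee for networks, and Patil (2026) recently extended the search to Neural ODEs (Chen et al., 2018). That paper writes the trajectory gradient as a positive semi-definite operator on the parameter error plus a remainder, and dominates the remainder by leakage. Without excitation, the certified radius exceeds that of the admissible parameter set. The experiments, however, behave well with far less leakage than the certificate requires. This raises a basic question: is leakage-free online learning stable, with only the proof missing?

This paper shows that it is not, and that no Lyapunov function can certify it. The mechanism is the *agreement set*, the set of inputs on which a wrong model and the plant coincide. For a linear model this set is never exciting, since the parameter error is an unexcited direction. For a generic network it excites every direction, for all wrong models outside a set of codimension at least two. A fixed plant that moves along a slowly changing agreement set therefore produces exactly the record of a slowly drifting, persistently excited plant. A learner that follows such drift leaves the truth.

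**Contributions.** First, we prove that agreement sets are exciting for every analytic model, however large (Theorem 1). Second, we turn this into inputs that steer the standard online laws along a prescribed path (Theorems 2 and 3), and deduce that stability and drift tracking are incompatible for every law (Corollary 1). Third, we give a stable concurrent-learning law whose memory is independent of the length of the stream and of the accuracy reached (Theorem 4).

**Related work.** The classical instabilities of adaptive systems are caused by disturbances or unmodeled dynamics (Ioannou and Kokotović, 1984; Rohrs et al., 1985). Neither is present here. The failure of the usual Lyapunov argument under nonlinear parameterization motivated designs for convex or concave models (Annaswamy et al., 1998) and monotone models (Boffi and Slotine, 2021). For deep networks, Hart et al. (2025) obtain ultimate bounds from a Jacobian rank condition. Grohs and Trödler (2026) prove local convergence of gradient and Gauss–Newton iterations on a fixed generic sample. Our results show that such local guarantees cannot be made uniform over exciting inputs.

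The closest phenomenon in machine learning is the data-ordering attack of Shumailov et al. (2021), who imitate poisoned gradients with clean batches and demonstrate the effect experimentally. Peng and Risteski (2022) construct particular nonlinear feature classes for which forgetting is unavoidable. We know of no earlier steering theorem for generic networks, or for learners that replay all their data.

On the positive side, Li (2026) obtains time-averaged prediction bounds without excitation by global least squares on the entire history. Sontag (2002) identifies analytic systems from finitely many generic experiments. Theorem 4 instead selects a bounded number of segments online from an arbitrary stream. Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope.

## 2 Problem Formulation

Consider the scalar second-order system

$$\ddot x=\gamma(t)f(z)+u. \tag{1}$$

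The argument is either $z=(x,v)\in\mathbb R^2$ or $z=(x,v,s)\in\mathbb R^3$, where $v\triangleq\dot x$ and $s$ is a measured exogenous signal. Let $d$ denote its dimension. The inputs $u$ and $\gamma\in(0,1]$ are known, and $\gamma\equiv1$ unless stated otherwise. A *record* is a smooth signal $z(t)$, $t\ge0$, with $v=\dot x$, together with $\gamma$ and the input $u=\ddot x-\gamma f(z)$ that produces it. It is *bounded by* $\bar z$ if $\|z\|,\|\dot z\|\le\bar z$.

**Assumption 1.** The plant is

$$f(z)=a_0+\sum_{i=1}^m a_i\tanh\big(w_i^\top\phi(z)+b_i\big),$$

where $\phi:\mathbb R^d\to\mathbb R^{q}$ is a fixed injective real-analytic map.

The identity map gives one hidden layer. Tanh layers with injective weight matrices give deep plants. "Almost every plant" refers to Lebesgue measure on $\omega\triangleq(a_0,a,w,b)$.

**Assumption 2.** The model $\Phi:\mathbb R^d\times\mathbb R^p\to\mathbb R$ is real analytic and grows at most linearly in $z$, locally uniformly in $\theta$.

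Let $\Phi'\triangleq\partial\Phi/\partial\theta$ and $E(z,\theta)\triangleq\Phi(z,\theta)-f(z)$. The subscripts $x,v,s$ denote partial derivatives. A parameter is *regular* if $\Phi(\cdot,\theta)$ is nonconstant and the $p$ entries of $\Phi'(\cdot,\theta)$ are linearly independent functions. Regular parameters form an open set.

For a feedforward tanh network with affine output, independence holds exactly when every hidden neuron has nonzero incoming and outgoing weight vectors, and no two neurons in a layer have the same incoming weights and bias up to sign (Grohs and Trödler, 2026, Theorem 1.3; Fukumizu, 1996, for one hidden layer). Such a network is nonconstant.

A *law* maps an initial estimate and a record causally to an estimate $\hat\theta(t)$. Suppose $\Phi(\cdot,\theta^*)=f$. The law is *stable at* $\theta^*$ if, for all $\bar z,\delta>0$, there is $\delta_0>0$ such that $\|\hat\theta(0)-\theta^*\|\le\delta_0$ implies $\sup_t\|\hat\theta(t)-\theta^*\|\le\delta$ on every record bounded by $\bar z$. The objective is to determine whether online learning can have this property. Section 3 gives the answer.

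## 3 Method: From Agreement Sets to Stable Learning

The argument has three stages. The first shows that a fixed plant can imitate a drifting one. The second shows that online laws follow the imitation. The third constructs a law that does not.

### 3.1 Stage I: a fixed plant imitates a drifting one

#### 3.1.1 Agreement sets are exciting

The structural result holds in every input dimension $d\ge2$ and assumes no relation between the model and the plant.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For almost every plant there is a countable union $\mathcal N\subset\mathbb R^p$ of $C^1$ submanifolds of codimension at least $m$ with the following property. Let $\theta\notin\mathcal N$ be regular, and let $E(z_0,\theta)=0$ and $\nabla_zE(z_0,\theta)\neq0$. If $\Phi'(z,\theta)\lambda=0$ for all $z$ near $z_0$ with $E(z,\theta)=0$, then $\lambda=0$.*

Appendix A contains the proof. Its idea is that an unexcited direction would force an algebraic relation on $\tanh$. In particular, at such $\theta$ the error is not a regressor times a parameter vector, even up to a nonvanishing factor. The codimension depends only on the plant, so enlarging the model does not help. For $m\ge2$, paths can avoid $\mathcal N$, which Section 3.1.2 exploits.

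#### 3.1.2 Imitable paths

Fix a window length $T>0$. For a smooth path $\vartheta:[0,1]\to\mathbb R^p$ and a smooth *schedule* $\tau:[0,\infty)\to[0,1]$, write $\vartheta_t\triangleq\vartheta(\tau(t))$.

**Definition 1.** The path is *imitable* with bound $\bar z$ if there are $\nu,\varphi>0$ such that every schedule with $|\dot\tau|+|\ddot\tau|\le\nu$ admits a record bounded by $\bar z$ that satisfies, for all $t\ge0$,

$$f(z(t))=\Phi(z(t),\vartheta_t),\qquad \int_t^{t+T}\Phi'(z(r),\vartheta_r)^\top\Phi'(z(r),\vartheta_r)\,dr\succeq\varphi I_p. \tag{2}$$

Such a record of (1) is also a persistently exciting record of the drifting plant $\ddot x=\gamma\Phi(z,\vartheta_t)+u$.

For $d=3$, a parameter $\theta$ *crosses* the plant at a rest point $z_0=(x_0,0,s_0)$ if $E(z_0,\theta)=0$ and $E_s(z_0,\theta)\ne0$. A path crosses the plant if it does so along a smooth curve of rest points.

**Theorem 2.** *Let Assumptions 1 and 2 hold. The following statements hold for almost every plant.*

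*(a) If $d=3$ and $m\ge2$, every smooth path of regular parameters that crosses the plant is a uniform limit of imitable paths.*

*(b) In addition, let $\Phi$ be any tanh network with hidden widths at least two and $\Phi(\cdot,\theta^*)=f$. Let $\theta^\sharp$ be any parameter that crosses the plant. For every $\delta>0$, some imitable path starts within $\delta$ of $\theta^*$ and ends within $\delta$ of a parameter representing $\Phi(\cdot,\theta^\sharp)$.*

*(c) Let $d=2$, $m\ge6$, and $\phi(z)=z$. Let the model have the architecture of the plant, with $\theta^*=\omega$. For every $\delta>0$, some imitable path starts within $\delta$ of $\theta^*$ and ends at distance at least $\frac13\min_{i\ge1}|a_i|$ from it.*

*In (b) and (c), the bound $\bar z$ does not depend on $\delta$.*

Appendix B contains the proof. The restriction on the target is mild: any network for which $E_s$ is nonzero at some rest point crosses the plant after a change of output bias. Section 3.2 applies these records to learning laws.

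### 3.2 Stage II: online laws follow the imitation

#### 3.2.1 Windows, replay, stacks, and filters

For the segment $[t'-T,t']$, let $e$ denote either of the two residuals of Patil (2026). The *drift residual*, taken here with exact labels, is $\gamma E(z,\hat\theta)$. The *trajectory residual* is the rollout of $\ddot x=\gamma\Phi(z,\hat\theta)+u$ minus the measured state $(x,v)$. The rollout starts at the measured initial state and uses the recorded $s,\gamma,u$. With $S\triangleq\partial e/\partial\hat\theta$, evaluated at the current estimate, define

$$\Xi_{t'}\triangleq-\int_{t'-T}^{t'}S^\top e,\qquad G_{t'}\triangleq\int_{t'-T}^{t'}S^\top S.$$

A memory is a probability measure $\mu_t$ on the end times $t'\in[T,t]$. Let $\Xi$ and $G$ be the $\mu_t$-averages of $\Xi_{t'}$ and $G_{t'}$. The estimate is frozen until time $T$ and then obeys

$$\dot{\hat\theta}=\Gamma(\alpha\Xi-k_\sigma\hat\theta),\qquad \underline\lambda I_p\preceq\Gamma\preceq\bar\lambda I_p,\qquad \tfrac{d}{dt}\Gamma^{-1}\preceq\alpha_0G, \tag{3}$$

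with constants $\underline\lambda>0$, $0\le\alpha_0<2\alpha$, and leakage $k_\sigma\ge0$. Constant gains have $\alpha_0=0$, and the least-squares gain of Patil (2026) has $\alpha_0=1$. A projection may be added if the path lies in the interior of its admissible set, where it is inactive. We consider three families.

**(A) Windows and replay.** The law is (3), with $\int\log(t/t')\,d\mu_t(t')$ bounded by a fixed constant. This includes sliding windows, buffers of bounded age, and uniform replay of the entire history.

**(B) Concurrent learning.** The law is (3), with $\mu_t$ uniform on at most $N_s$ stored segments. The stack is revised at time $T$ and then at discrete times a bounded distance apart. After a revision at time $t$, it satisfies $\lambda_{\min}(G)\ge c_0\lambda_{\min}(G_t)$ for a fixed $c_0>0$. Thus the stack is never much less exciting than the latest segment. A rule that fills the stack and then swaps whenever this raises $\lambda_{\min}(G)$ has $c_0=1/N_s$.

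**(C) The extended Kalman filter** (Singhal and Wu, 1989). With $P(0)\succ0$ and all terms evaluated at $(z,\hat\theta)$, the law is $\dot P=\Phi'^\top\Phi'$ and $\dot{\hat\theta}=-P^{-1}\Phi'^\top E$.

Fix a smooth nondecreasing $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. We use the schedule $\tau=\chi(\epsilon L)$, where

$$\begin{aligned}
&L(t)=\log(1+t),\quad\gamma\equiv1 &&\text{for (A) and (C)},\\
&L(t)=\log\frac{\gamma(t)}{\gamma(0)},\quad\dot\gamma=\epsilon\gamma^3(1-\gamma),\quad\gamma(0)=e^{-2/\epsilon} &&\text{for (B)}.
\end{aligned}\tag{4}$$

In both cases $\vartheta_t$ reaches $\vartheta(1)$ in finite time and stays there.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix an imitable path, a law in (A), (B), or (C), and $\delta>0$. For every sufficiently small $\epsilon$ there are $\delta_0,k_0>0$ such that, on the record of Definition 1 with schedule (4),*

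$$\|\hat\theta(0)-\vartheta(0)\|\le\delta_0,\quad k_\sigma\le k_0\quad\Longrightarrow\quad\|\hat\theta(t)-\vartheta_t\|\le\delta\ \text{ for all }t\ge0.$$

*In (A) and (B), the matrix $G$ stays uniformly positive definite.*

Appendix C contains the proof. It uses the standard quadratic Lyapunov function, centered at $\vartheta_t$ in place of $\theta^*$. The excitation test that the learner can compute is passed at all times, while the estimate travels to the wrong model. Section 3.2.2 removes the restriction on the form of the law.

#### 3.2.2 Stability excludes drift tracking

Say that a law *tracks drift* if the following holds for every smooth path, all $\bar z,\varphi,\delta>0$, and all sufficiently small $\epsilon$. On every record of the drifting plant with the first schedule in (4) that is bounded by $\bar z$ and meets the excitation inequality in (2), the law started at $\vartheta(0)$ stays within $\delta$ of $\vartheta_t$. This is a weak requirement, since the learner starts at the exact parameter and the drift is logarithmically slow.

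**Corollary 1.** *In the setting of Theorem 2(b) or 2(c), the leakage-free laws (A), (B), and (C) are unstable at $\theta^*$. Moreover, no law, whatever its memory and computation, both tracks drift and is stable at $\theta^*$.*

*Proof.* Theorem 2 gives imitable paths, with a common bound $\bar z$, that start arbitrarily near $\theta^*$ and end at least a fixed distance away. Laws (A), (B), and (C) follow them by Theorem 3. A law that tracks drift follows them because, by (2), the fixed and drifting plants give the same record. ∎

Consequently, for these laws, no function bounded above and below by class-$\mathcal K$ functions of $\|\hat\theta-\theta^*\|$ is nonincreasing on all bounded records. For a linear model, the instantaneous gradient law has both properties: its error norm is nonincreasing, and its error system is exponentially stable under persistent excitation (Anderson, 1977). Section 3.3 shows what remains possible for networks.

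### 3.3 Stage III: anchored concurrent learning

A stable learner must let old segments overrule any amount of later data. We show that a bounded number of segments suffices. This stage applies in any state dimension and allows measurement noise.

Let $\zeta_k$ collect the sampled states and held input values of the $k$th segment, and let $r(\zeta_k,\theta)$ be the vector of rollout errors at the sample times. We require only that the $\zeta_k$ lie in a compact subset $Z$ of a Euclidean space, and that $r$ be real analytic near $Z\times\Theta$ for a compact admissible set $\Theta$. This holds for analytic vector fields whose rollouts exist over the segment. Write

$$r_k\triangleq r(\zeta_k,\cdot),\qquad M_k(\theta)\triangleq\max_{j\le k}\|r_j(\theta)\|.$$

The stack consists of first-in, first-out queues $Q_1,Q_2,\dots$, initially empty. Let $\widehat M(\theta)$ be the largest $\|r_j(\theta)\|$ among the segments currently held, including one being moved between queues.

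> **Algorithm 1: Anchored Concurrent Learning**
>
> **Require:** tolerance $\eta\in(0,\frac12]$, queue capacity $n$, residual bound $\bar r\ge0$, initial estimate $\hat\theta_0$.
>
> For each new segment $k$:
> 1. Set $j\leftarrow k$ and $\ell\leftarrow1$.
> 2. Offer $j$ to $Q_\ell$. If some $i\in Q_\ell$ satisfies $\|r_j-r_i\|\le\eta2^{-\ell}\widehat M$ on $\Theta$, discard $j$ and go to step 4.
> 3. Append $j$ to $Q_\ell$. If $|Q_\ell|>n$, remove its oldest segment, call it $j$, increase $\ell$ by one, and go to step 2.
> 4. Let $\hat\theta_k$ be a point of $\{\theta\in\Theta:\widehat M(\theta)\le\bar r\}$ nearest to $\hat\theta_0$.

**Theorem 4.** *There are an integer $N$, depending only on $r,Z,\Theta$, and an integer $n_0$, depending also on $\eta$, such that the following holds for $n\ge n_0$ and every stream. Algorithm 1 stores at most $(N+1)n$ segments, and after segment $k$,*

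$$(1-\eta)M_k(\theta)\le\widehat M(\theta)\le M_k(\theta)\qquad\text{for all }\theta\in\Theta. \tag{5}$$

*If some $\theta^*\in\Theta$ satisfies $\|r_j(\theta^*)\|\le\bar r$ for all $j$, then*

$$\sup_k\|\hat\theta_k-\theta^*\|\le2\|\hat\theta_0-\theta^*\|,\qquad\limsup_{k\to\infty}\|r_{k+1}(\hat\theta_k)\|\le\frac{\bar r}{1-\eta}. \tag{6}$$

Appendix D contains the proof. No excitation, short-horizon, or initialization condition appears. The budget does not depend on $\bar r$, so with exact data the prediction error tends to zero under the same memory. Section 4 discusses the scope of the four theorems.

## 4 Examples and Scope

**The teacher system.** The diagnostic S1 of Patil (2026) is (1) with $d=2$, six neurons, and Gaussian weights, so Theorem 2(c) applies with probability one. The path built in Appendix B lies inside the projection ball used there. Hence the leakage-free adjoint-window law, and the drift-window law with exact labels, are unstable on that system. The theorems of that paper are not contradicted, since they assume leakage above a threshold.

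**Local convergence.** Taylor expansion of (2) along a constant schedule gives $\varphi\le C\|\vartheta(0)-\theta^*\|^2$. Our records are thus persistently exciting, but only weakly so when the path starts near the truth. This is consistent with convergence from a basin whose radius shrinks with $\varphi$.

**Limitations.** The instability results concern scalar plants and designed inputs. They do not bound the time taken or predict failure under typical inputs. Family (B) uses the varying input $\gamma$, as when a control effectiveness is learned. We do not claim that the terminal-sensitivity admission heuristic of Patil (2026) belongs to (B). Theorem 4 bounds memory rather than computation: steps 2 and 4 are global problems over $\Theta$, and the proof gives no explicit value for $N$ or $n_0$.

## 5 Conclusion

The remainder in Lyapunov analyses of neural adaptation reflects an actual instability. Generic networks agree with wrong models on fully exciting sets, so exact data can lead windowed, replayed, and filtered learners to an essentially arbitrary model. More memory or more parameters cannot reconcile stability with drift tracking. Stability and asymptotically accurate prediction are compatible, and a history stack of fixed size attains both.

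## References

- B. D. O. Anderson. Exponential stability of linear equations arising in adaptive identification. *IEEE Trans. Automatic Control*, 22, 1977.
- A. M. Annaswamy, F. P. Skantze, and A.-P. Loh. Adaptive control of continuous time systems with convex/concave parametrization. *Automatica*, 34, 1998.
- E. Bierstone and P. D. Milman. Relations among analytic functions I. *Ann. Inst. Fourier*, 37, 1987.
- J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- N. M. Boffi and J.-J. E. Slotine. Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction. *Neural Computation*, 33, 2021.
- T. M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. *Computational Geometry*, 35, 2006.
- R. T. Q. Chen, Y. Rubanova, J. Bettencourt, and D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.
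- J. Denef and L. van den Dries. $p$-adic and real subanalytic sets. *Annals of Mathematics*, 128, 1988.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.
- K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, 9, 1996.
- P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
- R. G. Hart, O. S. Patil, Z. I. Bell, and W. E. Dixon. System identification and control using Lyapunov-based deep neural networks without persistent excitation: A concurrent learning approach. arXiv:2505.10678, 2025.
- P. A. Ioannou and P. V. Kokotović. Instability analysis and improvement of robustness of adaptive control. *Automatica*, 20, 1984.
- H. Li. Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182, 2026.
- O. S. Patil. Neural ODEs meet concurrent learning: Stable online learning with Lyapunov guarantees. arXiv:2609.32289, 2026.
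- B. Peng and A. Risteski. Continual learning: A feature extraction formalization, an efficient algorithm, and fundamental obstructions. *NeurIPS*, 2022.
- C. E. Rohrs, L. Valavani, M. Athans, and G. Stein. Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics. *IEEE Trans. Automatic Control*, 30, 1985.
- I. Shumailov, Z. Shumaylov, D. Kazhdan, Y. Zhao, N. Papernot, M. A. Erdogdu, and R. Anderson. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.
- S. Singhal and L. Wu. Training multilayer perceptrons with the extended Kalman algorithm. *NeurIPS*, 1989.
- E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Science*, 12, 2002.
- D. Zaitsev. Obstructions to embeddability into hyperquadrics and explicit examples. *Math. Annalen*, 342, 2008.

## Appendix A. Proof That Agreement Sets Are Exciting

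This appendix establishes Theorem 1 through two dimension bounds. We use cell decomposition, definable choice, and the fiber dimension formula, both for semialgebraic sets (Bochnak et al., 1998) and for the o-minimal structure $\mathbb R_{\rm an}$ of restricted analytic functions (van den Dries and Miller, 1996). The use of algebraic dependence among jets as an obstruction is borrowed from CR geometry (Zaitsev, 2008).

Fix $\beta\in\mathbb R^m$ and put $\sigma_i(y)\triangleq\tanh(y+\beta_i)-\tanh\beta_i$. No $\sigma_i$ is semialgebraic on any interval.

**Lemma 1.** *Let $B\subset\mathbb R^m\times\mathbb R^m$ be semialgebraic, with $\sum_i a_i\sigma_i(y_i)=\kappa$ for all $(a,y)\in B$. Then $\dim B\le m$. If $\kappa\neq0$, then $\dim B\le m-1$.*

*Proof.* Choose a semialgebraic set $Y$, of some dimension $k$, over which the fibers $B_y$ have dimension $\dim B-k$. Let $L_y$ be the linear span of $B_y$. Then $\dim L_y\ge\dim B_y$. The inequality is strict if $\kappa\ne0$, because $B_y$ then lies in an affine hyperplane missing the origin. If the lemma fails, we therefore have $\dim L_y+k>m$ on $Y$, and in particular $k\ge1$.

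After permuting indices, the projection of $Y$ to the first $k$ coordinates contains an open box. Each $L_y$ contains a nonzero vector $\ell$ supported on those coordinates. Write $\ell=\sum_{j\le m}\mu_ja^{(j)}$ with $a^{(j)}\in B_y$, and choose $y,\mu_j,a^{(j)}$ semialgebraically over the box. Then

$$\sum_{i\le k}\ell_i\sigma_i(y_i)=\kappa\sum_j\mu_j.$$

On a smaller box, one fixed $\ell_i$ never vanishes. Freezing the other $k-1$ coordinates makes $\sigma_i$ semialgebraic on an interval, a contradiction. ∎

**Lemma 2.** *Let $h$ be a nonconstant analytic function on $\mathbb R^d$, $d\ge2$, and let $U$ be a finite-dimensional space of analytic functions on $\mathbb R^d$. Fix $z_0$. For $\xi=(a,w)\in\mathbb R^{m+mq}$, put*

$$E_\xi(z)\triangleq h(z)-h(z_0)-\sum_ia_i\sigma_i\big(w_i^\top(\phi(z)-\phi(z_0))\big).$$

*Let $A$ be the set of $\xi$ such that $\nabla E_\xi(z_0)\ne0$ and some nonzero $g\in U$ vanishes on $\{E_\xi=0\}$ near $z_0$. Then $A$ is semialgebraic and $\dim A\le mq$.*

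*Proof.* Near $z_0$, the vector fields $(\partial_iE_\xi)\partial_j-(\partial_jE_\xi)\partial_i$ span the tangent spaces of $\{E_\xi=0\}$. An analytic $g$ vanishes there exactly when $g$ and all its iterated derivatives along these fields vanish at $z_0$. These conditions are polynomial in $(\xi,g)$, because the Taylor coefficients of $E_\xi$ at $z_0$ are polynomial in $\xi$. Finitely many suffice by Hilbert's basis theorem, so $A$ is semialgebraic.

Suppose $A$ is nonempty. Choose a connected semialgebraic analytic manifold $A^\circ\subset A$ of full dimension, with a semialgebraic analytic selection $\xi\mapsto g_\xi\ne0$. Fix $\xi_0\in A^\circ$. After permuting the coordinates of $z$, the set $\{(\xi,z)\in A^\circ\times\mathbb R^d:E_\xi(z)=0\}$ is, near $(\xi_0,z_0)$, an analytic graph $z_d=H(\xi,z_1,\dots,z_{d-1})$ over a product of coordinate balls. By the identity theorem, $g_\xi(z)=0$ on the whole graph.

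For $z\neq z_0$, injectivity of $\phi$ shows that the linear map

$$\xi\mapsto(a,y),\qquad y_i=w_i^\top(\phi(z)-\phi(z_0)),$$

has kernel of dimension $m(q-1)$. By Lemma 1, a semialgebraic set of $\xi$ on which $E_\xi(z)=0$ has dimension at most $mq$. Its dimension is at most $mq-1$ if $h(z)\ne h(z_0)$.

If $H$ does not depend on $\xi$, take any $z\ne z_0$ on its graph. Then $E_\xi(z)=0$ on an open subset of $A^\circ$, so $\dim A\le mq$.

Otherwise $\partial_\xi H\ne0$ on an open set, where the projection of the graph to $z$ is a submersion. Its image is open, so it contains a point $z$ with $g_{\xi_0}(z)\ne0$ and $h(z)\ne h(z_0)$. The fiber over $z$ is a hypersurface $\Sigma$ of $A^\circ$. It lies in the semialgebraic set $\{\xi\in A^\circ:g_\xi(z)=0\}$, which has dimension at most $\dim A-1$.

Decompose that set into cells. By Baire's theorem, one cell contains a nonempty open subset of $\Sigma$. The two have equal dimension, so this subset is also open in the cell. Hence $\Sigma$ contains a semialgebraic set of dimension $\dim A-1$, on which $E_\xi(z)=0$. It follows that $\dim A-1\le mq-1$. ∎

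*Proof of Theorem 1.* Let $P_0=m(q+2)+1$ be the dimension of $\omega$. Let $\mathcal B$ be the set of triples $(\omega,\theta,z_0)$ in a bounded open box such that $\theta$ is regular, $E(z_0,\theta)=0$, $\nabla_zE(z_0,\theta)\ne0$, and the conclusion of the theorem fails. Regularity can be tested on the unit ball in $z$, so $\mathcal B$ is definable in $\mathbb R_{\rm an}$.

Fix $(\theta,z_0)$ and replace $b_i$ by the coordinate $\beta_i=w_i^\top\phi(z_0)+b_i$. The equation $E(z_0,\theta)=0$ determines $a_0$. For each $\beta$, apply Lemma 2 with $h=\Phi(\cdot,\theta)$ and $U$ the span of the entries of $\Phi'(\cdot,\theta)$. The fiber of $\mathcal B$ has dimension at most $m+mq=P_0-m-1$. Thus

$$\dim\mathcal B\le p+d+P_0-m-1.$$

A nonempty fiber of $\mathcal B$ over $(\omega,\theta)$ is open in a hypersurface, so it has dimension $d-1$. The projection of $\mathcal B$ to $(\omega,\theta)$ therefore has dimension at most $P_0+p-m$. Outside a null set of $\omega$, its fiber in $\theta$ has dimension at most $p-m$ and is a finite union of $C^1$ cells. Taking the union over countably many boxes gives $\mathcal N$. ∎

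## Appendix B. Construction of Imitable Paths

This appendix establishes Theorem 2. We repeatedly use one observation. A smooth path in $\mathbb R^k$ can be moved off countably many $C^1$ images of manifolds of dimension at most $k-2$ by an arbitrarily small translation. Indeed, the bad translations are $C^1$ images of manifolds of dimension at most $k-1$, so they form a null set.

**Part (a).** Translate the path off $\mathcal N$. Regularity persists, and the implicit function theorem preserves a crossing curve $(x_0(\tau),0,s_0(\tau))$. For $(\xi,v)$ in a fixed neighborhood of zero, the agreement set of $\vartheta(\tau)$ is parameterized by

$$Z_\tau(\xi,v)=\big(x_0(\tau)+\xi,\ v,\ \mathsf s(\tau,\xi,v)\big),$$

which is jointly smooth and is analytic in $(\xi,v)$.

By Theorem 1, $g_{\tau,\lambda}\triangleq\Phi'(Z_\tau,\vartheta(\tau))\lambda$ is a nonzero analytic germ for every $\tau$ and every unit $\lambda$. By compactness, there are $J$ and $c>0$ such that its Taylor polynomial of degree $J$ always has coefficient norm at least $c$.

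Let $\psi(t)\triangleq\exp(\sin(2\pi t/T))$. No nonzero polynomial vanishes on the curve $(\psi,\dot\psi)$. Otherwise, grouping homogeneous terms would make $e^{\sin t}$ algebraic over $\mathbb R(\cos t)$, which its growth on the line $\pi/2+i\mathbb R$ excludes. The $L^2$ norm along this curve is therefore a norm on polynomials of degree at most $J$. For small $\rho>0$, uniformly in $\tau$ and $\lambda$,

$$\|g_{\tau,\lambda}(\rho\psi,\rho\dot\psi)\|_{L^2(0,T)}\ge c'\rho^J-C\rho^{J+1}>0. \tag{7}$$

Fix such a $\rho$. Given a schedule, set

$$x(t)=x_0(\tau(t))+\rho\psi(t),\qquad z(t)=Z_{\tau(t)}(\rho\psi(t),\dot x(t)).$$

The equality in (2) holds exactly. On each window, this record differs by $O(\nu)$ from the periodic record with frozen $\tau$. Hence (7) gives the inequality in (2) for small $\nu$. Both $\|\dot z\|$ and the distance from $z$ to the crossing curve are $O(\rho+\nu)$, and can be made arbitrarily small.

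**Part (b).** Let $\theta^\sharp$ cross at $z_0$ with $E_s>0$. The other sign is symmetric. Since $\phi$ is injective, for almost every plant $f_s$ is not identically zero on the rest points. After moving $z_0$ and the output bias of $\theta^\sharp$ slightly, we may assume $f_s(z_0)\ne0$.

Multiply the output weights of $\theta^*$ by a suitable factor near one, so that $E_s(z_0)>0$ at the start as well. Perturb both endpoints to make all output weights nonzero. By oddness of $\tanh$, we may flip neurons in the last hidden layer of the target so that the signs of these weights agree. The straight segment between the endpoints then has nonzero output weights.

Write $\hat a_1\tanh(\hat w_1^\top\hat\phi(z)+\hat b_1)$ for the first neuron of the last hidden layer of the model, and let $y\triangleq\hat\phi_s(z_0)$. The vector $y$ vanishes only if some lower weight matrix annihilates a nonzero vector determined by the preceding layers. This has codimension at least two. After a small translation, $y\ne0$ along the segment.

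Add $\kappa(\tau)\hat a_1y$ to $\hat w_1$, and change $\hat b_1$ so that the preactivation at $z_0$ is unchanged. This raises $E_s(z_0)$ by $\kappa\hat a_1^2\|y\|^2$ times a positive value of $\tanh'$. A suitable smooth $\kappa\ge0$, zero at both endpoints, thus makes $E_s(z_0)>0$ throughout. Reset the output bias so that $E(z_0)=0$, which moves the endpoints only slightly.

The path now crosses the plant at $z_0$. By the criterion in Section 2, the irregular parameters with nonzero output weights lie in finitely many subspaces of codimension at least two. One more translation makes the path regular, and part (a) applies. All perturbations can be arbitrarily small, so $\bar z=\|z_0\|+1$ serves for every $\delta$.

**Part (c).** Let $\mathcal V$ be the span of $1$ and the $m$ neurons of the plant. With $\theta_b=\tanh b$, the second-order Taylor polynomial of a neuron at the origin is

$$\theta_b+(1-\theta_b^2)\big(w^\top z-\theta_b(w^\top z)^2\big).$$

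Together with $1$, such polynomials span the six-dimensional space of quadratics. By analyticity of the relevant determinant, the two-jet map $\mathcal V\to\mathbb R^6$ is onto for almost every plant.

Consider the four conditions

$$g(\pm\rho,0)=g_v(\pm\rho,0)=0. \tag{8}$$

As $\rho\to0$, their averages and difference quotients tend to the functionals $g,g_x,g_v,g_{xv}$ at the origin. Put $\Omega=4\pi/T$. For small $\rho$, the conditions are therefore independent on $\mathcal V$. They have solutions $g\in\mathcal V$ with $g_{xx}(0)=\Omega^2$ and $g_{vv}(0)=1$ that converge as $\rho\to0$. Consequently,

$$\rho^{-2}g(\rho x,\rho v)\longrightarrow\tfrac12\big(\Omega^2(x^2-1)+v^2\big) \tag{9}$$

smoothly on compact sets. Indeed, the Hessians converge, higher derivatives tend to zero, and (8) fixes the affine part.

Call a function *admissible* if it satisfies (8) and a positive multiple of its rescaling is within a small $C^3$ distance of the limit in (9), on a disc containing the limiting ellipse in its interior. The zero set of an admissible $E$ contains a smooth oval. Along this oval, $v$ and $E_v$ vanish only at $(\pm\rho,0)$, and both vanish to first order. Thus

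$$\dot x=v,\qquad\dot v=-(v/E_v)E_x \tag{10}$$

defines a smooth flow on the oval. After rescaling, its vector field is uniformly close to $(v,-\Omega^2x)$, so it traverses the oval in time less than $T$. Fix $\rho$ so that $g$ is admissible.

Let $\lambda$ be the unit change of output weights and bias that produces a positive multiple of $g$. Consider the segment $\theta^*+y\lambda$ with $y_0\le y\le\frac12\min_{i\ge1}|a_i|$ and small $y_0>0$. Its parameters are regular and its errors are admissible.

Near this segment, the parameters whose errors satisfy (8) form a graph over $p-4$ coordinates, obtained by solving for four output parameters. Since $\dim\mathcal N\le p-6$, a small translation in these coordinates gives a regular path $\vartheta$ outside $\mathcal N$ with admissible errors.

Write $E(z,\tau)$ for $E(z,\vartheta(\tau))$. The ovals form a compact surface in $(z,\tau)$. By (8), $\partial_\tau E$ vanishes on the two segments of this surface where $E_v$ vanishes, so $\partial_\tau E/E_v$ is smooth on it. For any schedule, the system

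$$\dot x=v,\qquad\dot v=-(v/E_v)E_x-\dot\tau\,\partial_\tau E/E_v$$

is tangent to the surface. Its solutions satisfy the equality in (2).

For frozen $\tau$, every window covers the whole oval, so its Gram matrix is positive definite by Theorem 1. Compactness gives a uniform lower bound, and continuous dependence preserves half of it for small $\nu$. The bounds on (10) do not depend on $y_0$, and the extra term is at most one for small $\nu$. Hence $\bar z$ does not depend on $\delta$. ∎

## Appendix C. Proof of the Steering Theorem

This appendix establishes Theorem 3. Let $\tilde\theta\triangleq\vartheta_t-\hat\theta(t)$. It suffices to treat small $\delta$, and we derive all estimates on the interval where $\|\tilde\theta\|\le\delta$ has held so far. The positive constants $c,C$ do not depend on small $\epsilon$ or $\delta$.

Both schedules satisfy $|\dot\tau|+|\ddot\tau|\le C\epsilon$, so Definition 1 applies. Also $\|\dot\vartheta_t\|\le C\epsilon\gamma(t)^2$ and $0\le\dot\gamma/\gamma\le\epsilon$.

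**One segment.** Put $\Delta_{t'}\triangleq\sup_{r\in[t'-T,t']}\|\vartheta_r-\vartheta_t\|$. All rollouts stay in a compact set by Assumption 2. The first two parameter derivatives of $e$ are $O(\gamma(t'))$, directly for the drift residual and by the variational equations for the trajectory residual. By (2) and Gronwall's inequality, the residual at the constant parameter $\vartheta_t$ is $O(\gamma(t')\Delta_{t'})$. Taylor expansion gives

$$\|G_{t'}\|\le C\gamma(t')^2,\qquad\|\Xi_{t'}-G_{t'}\tilde\theta\|\le C\gamma(t')^2\big(\|\tilde\theta\|^2+\Delta_{t'}\big). \tag{11}$$

We also claim that

$$G_{t'}\succeq c\gamma(t')^2I_p\quad\text{whenever }\|\tilde\theta\|+\Delta_{t'}\text{ is sufficiently small}. \tag{12}$$

For the drift residual, this follows from (2) by continuity. For the trajectory residual, take a unit $\lambda$ and put $y=S\lambda/\gamma(t')$. Along the rollout $\hat z$,

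$$\dot y=Ay+\Big(0,\ \frac{\gamma}{\gamma(t')}\Phi'(\hat z,\hat\theta)\lambda\Big)^\top,$$

where $A$ is the state Jacobian. Both $A$ and the forcing are uniformly bounded and Lipschitz, so the possible $y$ form a precompact set in $C^1$. If $\|y\|_{L^2}$ tended to zero along a sequence, then $y$ and $\dot y$ would tend to zero uniformly, and so would the forcing. But $\hat z$ is close to $z$, so (2) bounds the $L^2$ norm of the forcing from below. This proves (12).

**Averaging over the memory.** We show that both (A) and (B) satisfy

$$G\succeq c\gamma(t)^2I_p,\qquad\|\Xi-G\tilde\theta\|\le C\gamma(t)^2\big(\|\tilde\theta\|^2+\epsilon\big). \tag{13}$$

In (A), $\Delta_{t'}\le C\epsilon(1+\log(t/t'))$, so its $\mu_t$-average is at most $C\epsilon$. Then (11) gives the second inequality. By Markov's inequality, at least half of the mass has $\Delta_{t'}\le2C\epsilon$, and (12) gives the first.

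In (B), $\Delta_{t'}\le C\epsilon(1+\log(\gamma(t)/\gamma(t')))$. Hence $\gamma(t')^2\Delta_{t'}\le C\epsilon\gamma(t)^2$ for every past segment, which gives the second inequality. At the last revision time $t_k$, the admission property and (12) gave $\lambda_{\min}(G)\ge c\gamma(t_k)^2$. By (11), some stored segment therefore has $\gamma(t')\ge c\gamma(t_k)\ge c'\gamma(t)$. That segment has $\Delta_{t'}\le C\epsilon$ and weight at least $1/N_s$, so (12) gives the first inequality.

**Lyapunov estimate.** Let $V=\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$. By (3), (13), and $\alpha>\alpha_0/2$,

$$\dot V\le-c\gamma^2\|\tilde\theta\|^2+C\|\tilde\theta\|\big(\gamma^2\|\tilde\theta\|^2+\gamma^2\epsilon+k_\sigma\big).$$

Where $\delta^2/(4\bar\lambda)\le V\le\delta^2/(2\bar\lambda)$, we have $\delta\sqrt{\underline\lambda/(2\bar\lambda)}\le\|\tilde\theta\|\le\delta$. Choose $\delta$ small, then $\epsilon$ small, and then $k_0/\gamma(0)^2$ small. This makes $\dot V<0$ on that band. Since $\|\tilde\theta\|\le\delta_0+C\epsilon$ on $[0,T]$, the function $V$ starts below the band for small $\delta_0$ and $\epsilon$. It cannot cross the band, so $\|\tilde\theta\|<\delta$ for all time. By (13), $G\succeq c\gamma(0)^2I_p$.

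**The Kalman filter.** While $\|\tilde\theta\|\le\delta$, (2) gives $c(1+t)I_p\preceq P\preceq C(1+t)I_p$. Also $\|\dot\vartheta_t\|\le C\epsilon/(1+t)$ and $E(z,\hat\theta)=-\Phi'\tilde\theta+O(\|\tilde\theta\|^2)$. Therefore

$$\tfrac d{dt}(P\tilde\theta)=P\dot\vartheta_t+\Phi'^\top(\Phi'\tilde\theta+E)=O(\epsilon+\delta^2).$$

Integration gives $\|\tilde\theta(t)\|\le C(\delta_0+\epsilon+\delta^2)$. This is less than $\delta$ when $\delta$, and then $\delta_0$ and $\epsilon$, are small. The bound therefore persists for all time. ∎

## Appendix D. Proof of the Fixed-Memory Guarantee

This appendix establishes a uniform finite-generation lemma and then Theorem 4. The normalization of coefficients in the lemma follows Denef and van den Dries (1988). Passing old data to a structure of lower complexity is an idea from the streaming convex-hull coresets of Chan (2006).

Let $K$ be the product of $\Theta$ with the closed unit ball of the residual space. For $\xi=(\theta,y)\in K$, put $F(\zeta,\xi)\triangleq y^\top r(\zeta,\theta)$. For a finite family $A$ of functions of $\xi$, define

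$$\langle A\rangle\triangleq\Big\{\sum_{h\in A}q_hh:\ \sum_h\big(\sup|q_h|+\operatorname{Lip}q_h\big)\le1\Big\},\qquad\langle\emptyset\rangle\triangleq\{0\}.$$

This set is convex and symmetric. The norm on multipliers is submultiplicative, so $A\subset C\langle B\rangle$ implies $\langle A\rangle\subset C\langle B\rangle$.

We use the Grauert–Hironaka division theorem (see Bierstone and Milman, 1987). Order monomials by a positive weighted degree, breaking ties lexicographically. The *initial monomial* of a nonzero series is its smallest one. Given nonzero convergent series $H_i$, every convergent series equals $\sum_iq_iH_i+R$, where the $q_i$ and $R$ converge and no monomial of $R$ is divisible by the initial monomial of any $H_i$.

**Lemma 3.** *There are $N$ and $C_*\ge1$ such that every finite family $A$ of positive multiples of functions $F(\zeta,\cdot)$, $\zeta\in Z$, has a subfamily $A'$ with $|A'|\le N$ and $A\subset C_*\langle A'\rangle$ on $K$.*

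*Proof.* We first prove a local claim for each monomial ideal $\mathcal I$ in $\xi$.

*Claim.* Let $F,H_1,\dots,H_l$ be any convergent series in $(\zeta,\xi)$, with any finite number of variables $\zeta$. Suppose the $H_i(0,\cdot)$ are nonzero and their initial monomials, for total degree, generate $\mathcal I$. Then there are neighborhoods of $\zeta=0$ and $\xi=0$, and constants $N,C$, with the following property. For any finitely many $a_j>0$ and $\zeta_j$ in the first neighborhood, there is an index set $J$ with $|J|\le N$ such that, on the second neighborhood, every $a_jF(\zeta_j,\cdot)$ lies in

$$C\big\langle\{a_kF(\zeta_k,\cdot):k\in J\}\cup\{a_kH_i(\zeta_k,\cdot):\text{all }k,i\}\big\rangle.$$

Monomial ideals satisfy the ascending chain condition, so we may assume the claim for every ideal strictly containing $\mathcal I$. Give the variables $\xi$ weight one and the variables $\zeta$ a large weight. Division yields

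$$F=\sum_iq_iH_i+R,\qquad R=\sum_{\xi^\nu\notin\mathcal I}c_\nu(\zeta)\xi^\nu.$$

If $R=0$, the claim holds with $J=\emptyset$. Otherwise, finitely many coefficients $c=(c_\nu)_{\nu\in\mathcal A}$ generate the ideal of all the coefficients. Krull's intersection theorem gives $R=\sum_{\nu\in\mathcal A}c_\nu V_\nu$ with convergent $V_\nu$. Let $\Pi$ delete all terms whose $\xi$-monomial lies in $\mathcal I$ or has exponent in $\mathcal A$. Then

$$R=W(\zeta,c(\zeta),\xi),\qquad W(\zeta,\lambda,\xi)\triangleq\sum_{\nu\in\mathcal A}\lambda_\nu(\xi^\nu+\Pi V_\nu).$$

For a unit vector $\lambda^0$, the series $W(0,\lambda^0,\cdot)$ is nonzero and has no monomial in $\mathcal I$. The induction hypothesis thus applies in the variables $(\zeta,\lambda,\zeta',\lambda')$ near $(0,\lambda^0,0,\lambda^0)$. We apply it with $W(\zeta,\lambda,\xi)$ in place of $F$, and with the divisors $H_i(\zeta,\xi)$ and $W(\zeta',\lambda',\xi)$. Cover the unit sphere by finitely many of the resulting neighborhoods, and shrink the neighborhoods in $\zeta$ and $\xi$ to serve them all.

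Indices with $c(\zeta_j)=0$ need no treatment. For the others, put

$$b_j=a_j\|c(\zeta_j)\|\le Ca_j,\qquad\lambda_j=\frac{c(\zeta_j)}{\|c(\zeta_j)\|},\qquad R_j=a_jR(\zeta_j,\cdot)=b_jW(\zeta_j,\lambda_j,\cdot).$$

Group the indices by a neighborhood containing $\lambda_j$. In each group, choose $\pi$ maximizing $b_j$. Apply the induction hypothesis with weights $b_j$ at the points $(\zeta_j,\lambda_j,\zeta_\pi,\lambda_\pi)$.

Each $R_j$ is then generated, with bounded multipliers, by boundedly many $R_k$, the functions $b_kH_i(\zeta_k,\cdot)$, and the functions $(b_k/b_\pi)R_\pi$. Since $b_k\le b_\pi$, the last family adds only the generator $R_\pi$. Substituting $R=F-\sum_iq_iH_i$ proves the claim.

Now take $\mathcal I=0$ and $l=0$. For each point of $K$, cover $Z$ by finitely many of the neighborhoods obtained. This proves the lemma on a ball about that point. Cover $K$ by finitely many such balls, take the union of the subfamilies, and combine the multipliers with a Lipschitz partition of unity. ∎

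*Proof of Theorem 4.* **Retention.** Link each discarded segment to the segment that caused its discard. The latter can be discarded only at a higher level. Summing along a chain of links, every past residual is within $\sum_\ell\eta2^{-\ell}M_k\le\eta M_k$ of a held one. This proves (5), also during the processing of segment $k$. In particular, $\widehat M\ge M_k/2$.

**Number of queues.** Write $F_j=F(\zeta_j,\cdot)$ and $D_k=\langle F_1,\dots,F_k\rangle$. Every element of $D_k$ is bounded pointwise by $M_k$. Say that a pair $j\le k$ has an *$(\ell,\Lambda)$-gap* if there are functions $h_1,\dots,h_\ell$, each of the form $aF_i$ with $0<a\le1$ and $i\le k$, such that

$$h_\iota\notin\Lambda D_j+\Lambda\langle h_{\iota'}:\iota'\ne\iota\rangle\qquad\text{for every }\iota.$$

By Lemma 3, no pair has an $(N+1,C_*)$-gap.

We prove the following by induction on $\ell$. For each $\Lambda\ge1$ and all sufficiently large $n$, if segment $j$ is offered to $Q_{\ell+1}$ at time $k$, then $(j,k)$ has an $(\ell,\Lambda)$-gap. The case $\ell=0$ is empty.

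Let $\ell\ge1$ and $c=\eta2^{-\ell}/6$. Segments reach each queue in order of arrival. When $j$ leaves $Q_\ell$, that queue therefore holds $n$ segments $i>j$, which entered it at times $k_i\le k$. Suppose they all satisfy

$$F_i\in\Lambda D_j+cD_{k_i}. \tag{14}$$

By Lemma 3, the elements of $\Lambda D_j$ are combinations of at most $N$ fixed functions among $F_1,\dots,F_j$, with total multiplier norm at most $C_*\Lambda$. By the Arzelà–Ascoli theorem, $\Lambda D_j$ splits into boundedly many classes, within each of which differences are at most $cM_j$ pointwise. The number of classes does not depend on $j$ or the stream.

For larger $n$, two segments $i<i'$ have their first components in (14) in the same class. Maximizing over the unit vector $y$ gives, at time $k_{i'}$,

$$\|r_i-r_{i'}\|\le3cM_{k_{i'}}\le\eta2^{-\ell}\widehat M.$$

Segment $i$ was then in $Q_\ell$, so $i'$ would have been discarded. Hence (14) fails for some $i$.

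For large $n$, the induction hypothesis gives $(i,k_i)$ an $(\ell-1,2\Lambda^2/c)$-gap $h_1,\dots,h_{\ell-1}$. We check that $F_i$ and the functions $(c/\Lambda)h_\iota$ form an $(\ell,\Lambda)$-gap for $(j,k)$. The condition for $F_i$ holds because (14) fails. If it failed for $(c/\Lambda)h_\iota$, then $D_j\subset D_i$ and $F_i\in D_i$ would give

$$h_\iota\in(2\Lambda^2/c)D_i+\Lambda\langle h_{\iota'}:\iota'\ne\iota\rangle,$$

contradicting the gap for $(i,k_i)$. This completes the induction.

Taking $(\ell,\Lambda)=(N+1,C_*)$ defines $n_0$. For $n\ge n_0$, no segment is offered to $Q_{N+2}$, which proves the memory bound.

**Stability and prediction.** The parameter $\theta^*$ is feasible in step 4, so $\|\hat\theta_k-\hat\theta_0\|\le\|\theta^*-\hat\theta_0\|$. This gives the first bound in (6). By (5), $M_k(\hat\theta_k)\le\bar r/(1-\eta)$. Finally, $\min_{j\le k}\|\zeta_{k+1}-\zeta_j\|\to0$, since otherwise the compact set $Z$ would contain an infinite separated subset. Uniform continuity of $r$ gives the second bound in (6). ∎
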